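\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\begin{document}

\title{FedKRSO Revisited: A Short Convergence Proof for Federated Random Subspace Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting local training to random low-dimensional subspaces lowers the memory and communication costs of Federated Learning (FL). FedKRSO, a method of this kind due to Yang, Wu, Guo, Sun, and Gong, has a convergence guarantee for non-convex losses and heterogeneous data. Its proof combines a long one-round estimate, a recursion for the client drift, and an external lemma that tunes the learning rate. This paper gives a shorter, self-contained proof. We measure everything in one norm that averages over rounds and clients. A single identity for the local displacement then gives two scalar inequalities, and a weighted sum of the two is the convergence bound. The argument recovers the original theorem under the same assumptions and with smaller constants. With no extra steps, it lowers the optimization term from quadratic to linear in the ratio of dimension to rank, which is best possible. It also lets clients switch subspaces within a round, a case that the original analysis left open.
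\end{abstract}

\section{Introduction}

Federated Learning (FL)~\cite{mcmahan} allows many clients to fine-tune a large language model without pooling their data, but full gradients are often too large for a client to store or send. Yang et al.~\cite{fedkrso} addressed this with FedKRSO (Federated $K$-Seed Random Subspace Optimization). In every round the server draws $K$ random subspaces of dimension $r$ in $\mathbb{R}^d$, and each client trains only along subspaces from this pool. The main theorem of~\cite{fedkrso} bounds the average squared gradient norm when each client runs stochastic gradient descent (SGD) in one subspace per round.

The difficulty in the analysis is that a client reuses its random matrix. After the first local step the local model depends on that matrix, so the compressed gradient is no longer unbiased. The proof in~\cite{fedkrso} handles this twice, once for the step of the server and once for the drift of the clients. Each estimate has its own chain of inequalities and its own use of the learning rate condition.

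We observe that one computation serves both purposes. We write the displacement of a client as a sum of three parts, coming from its gradient at the start of the round, the change of that gradient since then, and the noise. The step of the server is the client average of the same sum. In a mean-square norm over rounds and clients, the triangle inequality bounds both, and the only difference is a factor $1/\sqrt N$ on the noise, where $N$ is the number of clients. What remains is a pair of inequalities in two real unknowns.

The contributions of this paper are the following:
\begin{itemize}
\item We prove the theorem of~\cite{fedkrso} in full from one short lemma. There is no recursion over local steps and no appeal to another convergence result.
\item The same proof allows learning rates larger by a factor of order $d/r$ and improves the power of $d/r$ in two of the four terms of the rate.
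\item The same proof covers any number of subspace switches per round.
\end{itemize}

\section{Related Work}

\subsubsection{Convergence Proofs for Local Updates}

Telescoping the smoothness inequality is the standard route to non-convex rates for SGD~\cite{ghadimi}, and we follow it. In FL it is usually paired with a separate lemma on client drift. The proof in~\cite{fedkrso}, which is the only earlier proof of the FedKRSO theorem that we know of, has the same layout as the FedAvg analysis of Karimireddy et al.~\cite{scaffold} and ends with a tuning lemma of Koloskova et al.~\cite{koloskova}. Our learning rate is an explicit form of the same balancing of terms.

The closest technique to ours bounds the drift by a small multiple of itself and rearranges, as in the classical a priori estimate for Picard iteration. This device is not ours. It is used by Wang et al.~\cite{fednova} and by Mishchenko et al.~\cite{rr}, and Horv\'ath et al.~\cite[Lemma C.2]{fedshuffle} present it as a replacement for the recursion of~\cite{scaffold}. Remark~\ref{rmk:self} explains what our proof saves beyond it.

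\subsubsection{Optimization in Random Subspaces}

The class of random matrices used here, and the second-moment identity in~\eqref{eq:fresh} below, appear in the stochastic subspace descent of Kozak et al.~\cite{kozak} and also in~\cite{fedkrso}. The idea of treating a random projector as part of the inner product appears in the analysis of RAC-LoRA~\cite{raclora}.

Among federated methods, FedSub~\cite{fedsub}, FedSLoP~\cite{fedslop}, and SSF~\cite{ssf} use one subspace per round, common to all clients, and add dual variables, momentum, and control variates, respectively. The analyses in~\cite{fedslop,ssf} also write the local displacement as a sum, but keep separate drift and one-round lemmas. FSLoRA~\cite{fslora} sketches low-rank adapters, and Peng et al.~\cite{peng} refresh a common subspace within a round. These works study algorithms other than FedKRSO.

\section{Preliminaries}

\subsection{Federated Fine-Tuning with FedKRSO}

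The goal is to minimize $F=\frac1N\sum_{n=1}^N F_n$ over $W\in\mathbb{R}^{m\times d}$, starting from a fixed $W^0$. Here $F_n$ is the loss of client $n$, and our $d$ is the $d_n$ of~\cite{fedkrso}. In round $t$ the server draws a pool $\tilde P^t_1,\dots,\tilde P^t_K\in\mathbb{R}^{r\times d}$, where $r\le d$. Each client runs $I$ intervals of $J$ steps and picks one pool matrix uniformly at random for each interval. We write
\[
H=IJ,\qquad \rho=d/r\ge1,\qquad \Delta=F(W^0)-\inf F .
\]
If client $n$ uses the matrix $P$ at step $j$ of round $t$, we call $S_n^{t,j}=P^\top P$ its \emph{sketch}. The SGD version of FedKRSO sets $W_n^{t,0}=W^t$ and, for $0\le j<H$,
\begin{align}
W_n^{t,j+1}&=W_n^{t,j}-\eta\,\hat\nabla f_n(W_n^{t,j})\,S_n^{t,j},\label{eq:local}\\
W^{t+1}&=\frac1N\sum_{n=1}^N W_n^{t,H},\label{eq:server}
\end{align}
where $\hat\nabla f_n$ is a gradient on a fresh mini-batch. The pool matrices, the choices from the pool, and the mini-batches are all drawn independently. The seeds and accumulators of~\cite{fedkrso} are an economical way to compute exactly these iterates.

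\subsection{The Known Guarantee}

The quantity to be bounded is
\begin{equation}\label{eq:x}
x^2:=\frac1{T+1}\sum_{t=0}^T\Ex\|\nabla F(W^t)\|_F^2 .
\end{equation}
Theorem~1 of~\cite{fedkrso} states that, under Assumptions~\ref{as:smooth}--\ref{as:sketch} below, with $I=1$ and a suitable $\eta\le\mathcal O(1/(\rho^2LJ))$,
\begin{align}\label{eq:known}
x^2&\le\frac{64\rho^2L\Delta}{T}+14\varsigma\sqrt{\frac{\rho L\Delta}{T}}\nonumber\\
&\quad+24\left(\frac{\rho^2L\Delta\sigma}{T\sqrt J}\right)^{2/3}
+8\sqrt{\frac{\rho^2L\Delta\sigma^2}{NJT}} .
\end{align}
The learning rate is tuned in the last step of their proof. Some tuning is necessary, since $x^2\to\|\nabla F(W^0)\|_F^2$ as $\eta\to0$. We assume $0<\Delta<\infty$: if $\Delta=\infty$ there is nothing to prove, and if $\Delta=0$ then $\eta=0$ gives $x=0$.

\section{Design of the Proof}

This section introduces the norm and the identity on which the proof rests.

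\noindent\textbf{One norm for all rounds and clients.} For arrays $X=(X_n^t)$ and $Y=(Y_n^t)$ of random matrices, put
\[
\langle X,Y\rangle=\frac1{N(T+1)}\sum_{t=0}^T\sum_{n=1}^N\Ex\,\mathrm{Tr}\big((X_n^t)^\top Y_n^t\big)
\]
and $\|X\|^2=\langle X,X\rangle$. Sums and products of arrays are taken separately for each $(t,n)$. Let $\bar X$ be the array obtained by replacing each $X_n^t$ with its average over the clients. Convexity gives $\|\bar X\|\le\|X\|$.

\noindent\textbf{One identity for clients and server.} Define the arrays $g$, $G$, $E^j$, $Z^j$, and $D^j$ by
\begin{align*}
g_n^t&=\nabla F(W^t),\qquad G_n^t=\nabla F_n(W^t),\\
E_n^{t,j}&=\nabla F_n(W_n^{t,j})-\nabla F_n(W^t),\\
Z_n^{t,j}&=\hat\nabla f_n(W_n^{t,j})-\nabla F_n(W_n^{t,j}),\\
D_n^{t,j}&=W^t-W_n^{t,j}.
\end{align*}
Round $T$ is run only for the sake of the analysis. We have $\|g\|=x$, and $\langle g,G\rangle=x^2$ because $\bar G=g$. Summing~\eqref{eq:local} gives
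\begin{equation}\label{eq:identity}
D^j=\eta\sum_{i=0}^{j-1}\big(G+E^i+Z^i\big)S^i,\qquad 0\le j\le H .
\end{equation}
By~\eqref{eq:server}, the array of server steps $W^t-W^{t+1}$ is $\bar D^H$.

\section{Convergence Analysis}

We use the four assumptions of~\cite{fedkrso}.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_n$ is $L$-Lipschitz in the Frobenius norm, where $L>0$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
For all $n$ and $W$, the error $\hat\nabla f_n(W)-\nabla F_n(W)$ has mean zero, and its squared Frobenius norm has mean at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{as:het}
For all $W$,
\[
\frac1N\sum_{n=1}^N\|\nabla F_n(W)\|_F^2\le\|\nabla F(W)\|_F^2+\varsigma^2 .
\]
\end{assumption}

\begin{assumption}[Random matrices]\label{as:sketch}
Every pool matrix $P$ satisfies $PP^\top=\rho\,\Id_r$ and $\Ex[P^\top P]=\Id_d$.
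\end{assumption}

The gradients grow at most linearly and the sketches are bounded, so all iterates have finite second moments and all expectations below are finite. Besides $x$, the proof has one unknown,
\[
e=\sqrt\rho\,\max_{0\le j<H}\|E^j\| .
\]
It also uses the scaled learning rate, noise level, and initial gap
\[
h=\rho LH\eta,\qquad \nu=\sigma\sqrt{\frac\rho H},\qquad R=\frac{\rho L\Delta}{T+1}.
\]

\begin{lemma}\label{lem}
Let Assumptions~\ref{as:smooth}--\ref{as:sketch} hold. For every $\eta>0$,
\begin{align}
e^2&\le3h^2\big(x^2+e^2+\varsigma^2+\nu^2\big),\label{eq:A}\\
x^2-xe&\le\frac Rh+\frac{3h}2\Big(x^2+e^2+\varsigma^2+\frac{\nu^2}N\Big).\label{eq:B}
\end{align}
\end{lemma}

\begin{IEEEproof}
Each sketch $S$ is symmetric with $S^2=\rho S$, so $\|YS\|_F\le\rho\|Y\|_F$ for every matrix $Y$. A sketch of round $t$ has mean $\Id_d$ and is independent of $W^t$. Hence, for $X,Y\in\{g,G\}$,
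\begin{equation}\label{eq:fresh}
\begin{aligned}
\langle X,YS^i\rangle&=\langle X,Y\rangle,\\
\|XS^i\|^2&=\rho\langle X,XS^i\rangle=\rho\|X\|^2 .
\end{aligned}
\end{equation}

Fix $t$ and order the pairs $(i,n)$ lexicographically. Given $W^t$, all sketches of the round, and the mini-batches of the earlier pairs, $Z_n^{t,i}S_n^{t,i}$ has mean zero and mean square at most $\rho^2\sigma^2=H\rho\nu^2$. These $NH$ noise terms are therefore orthogonal in expectation to one another and to $\nabla F(W^t)$.

Now take norms in~\eqref{eq:identity} and in its client average. Using orthogonality for the noise terms, and the triangle inequality with $\|(G+E^i)S^i\|\le\sqrt\rho\,(\|G\|+e)$ for the rest, we get
\begin{align}
\|D^j\|&\le\eta H\sqrt\rho\,\big(\|G\|+e+\nu\big),\label{eq:D}\\
\|\bar D^j\|&\le\eta H\sqrt\rho\,\big(\|G\|+e+\nu/\sqrt N\big).\label{eq:Dbar}
\end{align}
Since $\|E^j\|\le L\|D^j\|$, the first bound gives
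\begin{equation}\label{eq:A0}
e\le h\big(\|G\|+e+\nu\big).
\end{equation}

Next take the inner product of~\eqref{eq:identity} with $g$. The noise drops out, and we move the sketch from $E^i$ onto $g$, where~\eqref{eq:fresh} applies. By the Cauchy--Schwarz inequality,
\begin{align*}
\langle g,\bar D^H\rangle=\langle g,D^H\rangle
&=\eta\sum_{i=0}^{H-1}\big(x^2+\langle gS^i,E^i\rangle\big)\\
&\ge\eta H(x^2-xe).
\end{align*}
On the other hand, smoothness gives
\[
F(W-V)\le F(W)-\mathrm{Tr}\big(\nabla F(W)^\top V\big)+\tfrac L2\|V\|_F^2 .
\]
Put $W=W^t$ and $V=W^t-W^{t+1}$, take expectations, and average over $t$. The values of $F$ telescope, so
\[
\langle g,\bar D^H\rangle\le\frac\Delta{T+1}+\frac L2\|\bar D^H\|^2 .
\]
Compare the two bounds on $\langle g,\bar D^H\rangle$, insert~\eqref{eq:Dbar}, and divide by $\eta H$:
\begin{equation}\label{eq:B0}
x^2-xe\le\frac Rh+\frac h2\big(\|G\|+e+\nu/\sqrt N\big)^2 .
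\end{equation}
The lemma follows from~\eqref{eq:A0} and~\eqref{eq:B0}, because $(a+b+c)^2\le3(a^2+b^2+c^2)$ and, by Assumption~\ref{as:het}, $\|G\|^2\le x^2+\varsigma^2$.
\end{IEEEproof}

Eliminating $e$ gives the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:smooth}--\ref{as:sketch} hold and let $I,J,K,N,T\ge1$. For every $0<\eta\le1/(8\rho LH)$, the average squared gradient norm~\eqref{eq:x} of the iterates~\eqref{eq:local}--\eqref{eq:server} satisfies
\begin{equation}\label{eq:any}
x^2\le\frac{2R}h+4h\varsigma^2+8h^2\nu^2+\frac{3h\nu^2}N .
\end{equation}
For every $\kappa\ge8$, the learning rate defined by~\eqref{eq:h} below satisfies $\eta\le1/(\kappa\rho LH)$ and gives
\begin{align}\label{eq:rate}
x^2&\le\frac{2\kappa\rho L\Delta}{T}+6\varsigma\sqrt{\frac{\rho L\Delta}{T}}\nonumber\\
&\quad+6\left(\frac{\rho^{3/2}L\Delta\sigma}{T\sqrt H}\right)^{2/3}
+5\sqrt{\frac{\rho^2L\Delta\sigma^2}{NHT}} .
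\end{align}
In particular, for $I=1$ and $\kappa=8\rho$, we have $\eta\le1/(8\rho^2LJ)$ and~\eqref{eq:known} holds.
\end{theorem}

\begin{IEEEproof}
Add $\frac43$ times~\eqref{eq:A} to~\eqref{eq:B}. On the left use $xe\le\frac14x^2+e^2$. On the right use $\frac32h+4h^2\le2h$, which holds because $h\le\frac18$. This gives
\[
\frac{3x^2}4+\frac{e^2}3\le\frac Rh+2h(x^2+e^2+\varsigma^2)+4h^2\nu^2+\frac{3h\nu^2}{2N}.
\]
Since $2h\le\frac14$, subtracting $\frac14(x^2+e^2)$ from both sides and doubling yields~\eqref{eq:any}.

Now choose $\eta=h/(\rho LH)$ with
\begin{equation}\label{eq:h}
\frac1h=\kappa+\frac{\varsigma}{\sqrt R}+2\Big(\frac{\nu^2}R\Big)^{1/3}+\frac{\nu}{\sqrt{NR}} .
\end{equation}
Each summand is at most $1/h$. Thus $h\le1/\kappa$, and the last three terms of~\eqref{eq:any} are at most $4\varsigma\sqrt R$, $2(R\nu)^{2/3}$, and $3\nu\sqrt{R/N}$. Adding $2R/h$ gives
\[
x^2\le2\kappa R+6\varsigma\sqrt R+6(R\nu)^{2/3}+5\nu\sqrt{R/N},
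\]
and~\eqref{eq:rate} follows from $R\le\rho L\Delta/T$. For $I=1$ and $\kappa=8\rho$, each term of~\eqref{eq:rate} is at most the matching term of~\eqref{eq:known}, as $\rho\ge1$.
\end{IEEEproof}

\section{Evaluation}

The proof is now complete. This section compares it with the earlier arguments and then compares the resulting bounds. Table~\ref{tab} summarizes both.

\begin{table}[htbp]
\centering
\caption{The two analyses. The last two rows refer to the four terms of~\eqref{eq:known} and of~\eqref{eq:rate} with $\kappa=8$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & \textbf{Yang et al.~\cite{fedkrso}} & \textbf{This paper}\\
\midrule
Lemmas & 2 proved, 1 cited & 1 proved\\
Drift recursion & yes & no\\
Proofs that need small $\eta$ & 3 & 1\\
\midrule
Intervals per round & $I=1$ & any $I$\\
Largest $\eta$ & $\mathcal O(1/(\rho^2LJ))$ & $1/(8\rho LIJ)$\\
Constants & $64,\,14,\,24,\,8$ & $16,\,6,\,6,\,5$\\
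Powers of $\rho$ & $2,\,1/2,\,4/3,\,1$ & $1,\,1/2,\,1,\,1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Simplicity of the Proof}

\begin{remark}[Comparison to the original proof~\cite{fedkrso}]
The original proof first bounds the progress of one round through a long chain of estimates on squared norms. It then decomposes the update a second time to obtain a recursion for the drift, which needs Young's inequality with a $J$-dependent weight and a geometric sum. Both computations are replaced here by taking the norm of~\eqref{eq:identity} and its inner product with $g$. We still use smoothness and still control how far the clients move, but the latter costs only the line~\eqref{eq:A0}.
\end{remark}

\begin{remark}[Comparison to non-recursive drift bounds~\cite{fednova,rr,fedshuffle}]\label{rmk:self}
Inserting such a bound into~\cite{fedkrso} would remove the geometric sum. It would leave the one-round lemma, which is the longest part of that proof, as well as the second decomposition and a learning rate condition in each lemma. Our further saving comes from not squaring until the end. The drift bound~\eqref{eq:D} and the step bound~\eqref{eq:Dbar} are then the same estimate, Lemma~\ref{lem} holds for every $\eta$, and one linear combination does all the rearranging.
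\end{remark}

\subsection{Strength of the Bound}

\noindent\textbf{Effect of the number of intervals.} The proof uses $\Ex S=\Id_d$ only in~\eqref{eq:fresh}, against gradients taken at the start of the round. It does not matter how the sketches within a round depend on one another, which is why $I>1$ needs no further argument.

\noindent\textbf{Effect of the rank.} Moving the sketch onto $g$ costs a factor $\sqrt\rho$, whereas leaving it on $E^i$, as in~\cite{fedkrso}, costs $\rho$. This accounts for the better powers in Table~\ref{tab}.

For $\kappa=8$ the first term of~\eqref{eq:rate} is sharp up to a constant, among bounds valid for all $K$. To see this, take $K=1$ and $F_n(W)=\frac L2\|W\|_F^2$ with exact gradients, so that $\sigma=\varsigma=0$. Let $S$ be the sketch of round $t$. The orthogonal projector $\Pi=\Id_d-S/\rho$ satisfies $S\Pi=0$, so $W^{t+1}\Pi=W^t\Pi$ and
\[
\Ex\|W^{t+1}\|_F^2\ge\Ex\|W^t\Pi\|_F^2=(1-1/\rho)\,\Ex\|W^t\|_F^2 .
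\]
Here $\nabla F(W)=LW$ and $\|\nabla F(W^0)\|_F^2=2L\Delta$. Hence, for every learning rate and every $T\ge\rho$,
\[
x^2\ge2R\big(1-(1-1/\rho)^{T+1}\big)\ge\frac{\rho L\Delta}{T+1}.
\]

\section{Conclusion}

The convergence theorem for FedKRSO follows from one identity for the local displacement and two scalar inequalities. This proof also gives a better dependence on $d/r$ and covers any number of intervals per round. Like the original theorem, it concerns SGD steps and matrices that satisfy Assumption~\ref{as:sketch} exactly. The Adam-type steps and Gaussian matrices in the practical version of FedKRSO are not covered and remain to be analyzed.

\end{document}
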